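# A Finite-Sample Gaussian Comparison for Stratified Rank Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that a stratified linear rank statistic with Wilcoxon scores is dominated by the normal vector with the same covariance matrix, in the sense of expectations of functions with nonnegative fourth directional derivatives. Nothing is assumed about the number of strata, their sizes or the regression constants. As a result, the exact tail probability of the associated quadratic form is less than $4.47$ times its chi-square approximation, at every threshold and in every dimension. In dimension $k$, the factor at threshold $x$ is also at most $1+C_k/x$, and this order is optimal for $k=1$. The results give finite-sample level guarantees for two rank tests with instrumental variables, and for the Kruskal–Wallis, Friedman and Spearman tests.

**Keywords:** Gaussian comparison, permutation test, rank statistic, stratification, tail probability.

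## 1 Introduction

Rank tests for stratified data rank the responses within each stratum and add up the stratum contributions. The standardized sum is usually referred to a normal or chi-square table, a practice justified by the combinatorial central limit theorem (CLT) of Hoeffding (1951).

Tuvaandorj (2024) extends this CLT to strata of any number and sizes under a Lindeberg condition. That paper also observes that the instrumental variables (IV) test of Andrews and Marmer (2008) can be conservative when strata are small, and corrects it by using the exact permutation covariance matrix. Once this margin is removed, the test can over-reject. With four identical matched pairs, its size at the 5% level is 12.5%. We ask how large the over-rejection can be over all stratifications, instruments and nominal levels, when no Lindeberg condition is imposed.

For Wilcoxon scores, we show that the size is always less than $2e^3/9\approx4.46$ times the nominal level. The worst-case factor tends to one as the level tends to zero, and we find its exact order of convergence for a single instrument. Both results rest on a comparison between the rank statistic and the normal vector with exactly the same covariance matrix. The choice of scores matters: for skewed scores, the factor is unbounded.

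Existing finite-sample results for permutation statistics do not give such guarantees. The Berry–Esseen bound of Tian, Yang and Ding (2025) for arbitrary strata, and the bounds of Gaunt and Reinert (2023) for Friedman's statistic, control absolute errors. Moderate deviation theorems (e.g., Liu, Liu and Lu, 2026) control relative errors in a range that depends on the design. Exponential inequalities (Bercu, Delyon and Rio, 2015; Barber, 2024) cover all thresholds, but generally replace the variance by a larger quantity, so their ratio to the normal tail is unbounded.

The closest work concerns sums of independent random signs, which correspond to strata of size two (Efron, 1969; Eaton, 1970; Pinelis, 1994, 2012; Bentkus and Dzindzalieta, 2015). We extend the inequalities of Eaton and Pinelis to strata of any size, and improve the order of the bound of Pinelis (2012) even for pairs. Our key step generalizes an inequality of Delyon (2009) from the exponential function to all functions with a nonnegative fourth derivative.

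Section 2 states the comparison and the tail bounds. Section 3 relates them to the results for random signs and discusses sharpness. Section 4 treats the IV tests. All proofs are in the appendix.

## 2 Main results

Consider strata $s=1,\dots,S$ of sizes $n_s\ge2$, with $n=\sum_s n_s$. Let $\pi=(\pi_1,\dots,\pi_S)$ consist of independent uniform permutations of $\{1,\dots,n_s\}$. Fix vectors $b_{si}\in\mathbb R^k$ with $\sum_{i=1}^{n_s}b_{si}=0$ for each $s$, and define

$$
T\equiv\sum_{s=1}^S\sum_{i=1}^{n_s}b_{si}\,\pi_s(i),\qquad 
\Sigma\equiv\operatorname{Var}[T]=\sum_{s=1}^S\frac{n_s(n_s+1)}{12}\sum_{i=1}^{n_s}b_{si}b_{si}^\top. \tag{2.1}
$$

Stratum weights can be absorbed in the $b_{si}$. If $\Sigma$ is nonsingular, put $B\equiv T^\top\Sigma^{-1}T$.

We write $G_A$ for an $\mathcal N(0,A)$ vector, $\partial_u$ for the derivative along $u\in\mathbb R^k$, $\|\cdot\|$ for the Euclidean norm, and $\succeq$ for the positive semidefinite order. The standard normal density and upper tail are $\phi$ and $\bar\Phi$.

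Let $\mathcal F_k$ be the class of $f\in C^2(\mathbb R^k)$ such that

- $t\mapsto\partial_u^2f(x+tu)$ is convex for all $x,u\in\mathbb R^k$;
- $f$ and its first two derivatives grow at most exponentially.

For smooth $f$, the first condition says that $\partial_u^4f\ge0$ for every $u$.

**Theorem 2.1 (Gaussian comparison).** *For all strata, all vectors $b_{si}$ as above and all $f\in\mathcal F_k$,*

$$
\operatorname E f(T)\le\operatorname E f(G_\Sigma).
$$

**Remark 2.2.**

1. The theorem gives $\operatorname E e^{u^\top T}\le e^{u^\top\Sigma u/2}$ and $\operatorname E|u^\top T|^p\le\operatorname E|u^\top G_\Sigma|^p$ for all real $p\ge3$. By the CLT, the constants cannot be improved. For the two-sample statistic, the exponential bound also follows from the classical product form of its generating function.

2. The standard device of writing ranks as conditional expectations of uniform variables gives the exponential bound with the variance of stratum $s$ inflated by $(n_s+1)/n_s$. This is precisely the inflation that Tuvaandorj (2024) removes from the Wilcoxon version of the Andrews–Marmer statistic.

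3. Let $\Sigma=I_k$, and let $f\in C^4$ satisfy $|\partial_u^4f|\le\|u\|^4$ for all $u$. Then $\|x\|^4/24\pm f(x)$ belong to $\mathcal F_k$, so
$$
|\operatorname Ef(T)-\operatorname Ef(G_{I_k})|\le\frac{2k-\operatorname{Var}[B]}{24},
$$
with equality for $f(x)=\|x\|^4/24$. The worst-case error of the CLT over this class is therefore known exactly.

**Corollary 2.3.** *If $\Sigma$ is nonsingular, then for every $x>0$,*

$$
P(B\ge x)<\frac{2e^3}{9}\,P(\chi_k^2\ge x).
$$

In the far tail the factor approaches one, uniformly over all designs.

**Theorem 2.4 (Asymptotically exact tail bound).** *There is a finite constant $C_k$, depending only on $k$, such that whenever $\Sigma$ is nonsingular,*

$$
P(B\ge x)\le\Big(1+\frac{C_k}{x}\Big)P(\chi^2_k\ge x)\quad\text{for every }x>0.
$$

**Remark 2.5.**

1. Taking $b_{si}$ to be centered group indicators, with one group omitted, makes $B$ the Kruskal–Wallis statistic when $S=1$, and Friedman's statistic in a complete block design. The choice $k=1$ covers the Spearman, Page and van Elteren statistics.

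2. Under a fixed pattern of ties, the statistic based on midranks is the conditional expectation of $T$ given the midranks. The proof of Corollary 2.3 uses only convex functions. By Jensen's inequality, the corollary therefore holds for midranks, provided that $\Sigma$ is not corrected for ties.

Bounds of this kind do not hold for general scores.

**Proposition 2.6.** *Let all strata have size $m$, and replace $\pi_s(i)$ in $T$ by $c_{\pi_s(i)}$, where $\sum_jc_j=0$ and $v\equiv m^{-1}\sum_jc_j^2>0$. Suppose that for some finite $C$,*

$$
P\big(T^2\ge x\operatorname{Var}[T]\big)\le C\,P(\chi_1^2\ge x)
$$

*for all $S$, all $x>0$ and all scalar $b_{si}$ that are not all zero. Then $\sum_jc_j^3=0$ and $m^{-1}\sum_jc_j^4\le3v^2$.*

Thus no constant works for log-rank scores with $m\ge3$, or for the midranks $(1.5,1.5,3)$ with a tie-corrected variance. Normal scores are equally spaced when $n_s\le3$, so our bounds cover them in that case. We do not settle the case of normal scores in larger strata.

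## 3 Relation to inequalities for sums of random signs

If every $n_s=2$, then $T=\sum_s\varepsilon_sb_{s2}$ with independent uniform signs $\varepsilon_s$, and Corollary 2.3 is the inequality of Pinelis (1994) for Hotelling's statistic under symmetry.

For $k=1$, Bentkus and Dzindzalieta (2015) show that the best constant for pairs is $1/(4\bar\Phi(\sqrt2))\approx3.18$, attained by two identical pairs. The best constant over all stratum sizes and dimensions thus lies between $3.17$ and $4.47$.

For pairs and $k=1$, Efron (1969) conjectured that the factor tends to one as $x\to\infty$. Pinelis (2012) proves this with the explicit factor $1+14.11/\sqrt x$. The constant in Theorem 2.4 is not explicit, but the theorem covers all stratum sizes and dimensions and replaces $x^{-1/2}$ by $x^{-1}$. For $k=1$, no further improvement in the order is possible.

**Proposition 3.1.** *For $k=1$ and $N$ identical pairs, there are thresholds $x_N\to\infty$ such that*

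$$
P(B\ge x_N)\ge\Big(1+\frac{3+o(1)}{x_N}\Big)P(\chi^2_1\ge x_N)\quad\text{as }N\to\infty.
$$

## 4 Finite-sample inference with IVs

We now return to the two statistics whose limit distributions are derived by Tuvaandorj (2024). Strata of size one contribute nothing and are dropped.

### 4.1 The Imbens–Rosenbaum statistic

In Imbens and Rosenbaum (2005), the adjusted responses $Y-\beta_0D$ are fixed under $H_0:\beta=\beta_0$, and the instrument is permuted at random within strata. With response scores $q_{si}$ and instrument scores $\rho_{si}$, the statistic is

$$
T_{IR}=\sum_{s}\sum_iq_{si}\,\rho_{s\pi_s(i)}.
$$

Let $\mu$ and $\sigma^2>0$ be its permutation mean and variance.

**Proposition 4.1.** *Suppose that in each stratum, either the response scores or the instrument scores are a rearrangement of an arithmetic progression. Then under $H_0$, for every $r>0$,*

$$
P(T_{IR}-\mu\ge r\sigma)\le\min\Big\{\frac{2e^3}9,\ 1+\frac{C_1}{r^2}\Big\}\bar\Phi(r).
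$$

If untied responses are ranked within strata, the instrument is unrestricted. If an untied instrument is ranked, the responses are unrestricted.

### 4.2 The Andrews–Marmer statistic

Let $Y_{si}=\alpha_s+D_{si}\beta+e_{si}$, with fixed instruments $Z_{si}\in\mathbb R^k$. Let $\tilde Z_{si}$ be $Z_{si}$ minus its stratum mean, and let $R_{si}$ be the within-stratum rank of $Y_{si}-\beta_0D_{si}$. For Wilcoxon scores, the corrected statistic of Tuvaandorj (2024) is $B_n^*=nA_n^\top\Omega_n^{*-1}A_n$, where

$$
A_n=\frac1n\sum_{s,i}\tilde Z_{si}\frac{R_{si}}{n_s+1},\qquad
\Omega_n^*=\frac1n\sum_{s,i}\frac{n_s}{12(n_s+1)}\tilde Z_{si}\tilde Z_{si}^\top.
$$

**Proposition 4.2.** *Suppose that the errors are independent, with a common continuous distribution within each stratum, and that $\Omega_n^*$ is nonsingular. Let $x_\alpha$ be the $1-\alpha$ quantile of $\chi^2_k$. Then under $H_0$, for every $\alpha\in(0,1)$,*

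$$
P(B_n^*\ge x_\alpha)\le\alpha\min\Big\{\frac{2e^3}9,\ 1+\frac{C_k}{x_\alpha}\Big\}.
$$

In particular, $4.47$ times the asymptotic $p$-value is a valid $p$-value, whatever the number, strength and leverage of the instruments. The bound is most useful at the very small levels of multiple testing, where simulating the exact distribution is costly. For fixed $k$, the relative over-rejection there is $O(1/\log(1/\alpha))$.

## Appendix A: Proof of Theorem 2.1

Convolving $f$ with the $\mathcal N(0,\epsilon I_k)$ density and letting $\epsilon\to0$, we may assume that $f$ is smooth, that all its derivatives grow at most exponentially, and that $\partial_u^4f\ge0$ for all $u$. These properties are preserved by translations. The proof has three steps.

**Step 1: A one-dimensional inequality.** Let $\xi\sim\mathcal N(0,1)$, and let $g$ be a function of this type on $\mathbb R$. We claim that

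$$
g(\sqrt3)\le\operatorname E\big[g(\xi)\,\xi(\xi+\sqrt3)\big]=\operatorname E\big[g(\xi)+\sqrt3\,g'(\xi)+g''(\xi)\big]. \tag{A.1}
$$

The equality is Gaussian integration by parts. For the inequality, let $p$ be the polynomial of degree at most three that agrees with $g$ at $0$ and $\pm\sqrt3$ and satisfies $p'(\sqrt3)=g'(\sqrt3)$. By the remainder formula for Hermite interpolation, for each $t$ there is a point $\zeta_t$ with

$$
g(t)-p(t)=\frac{g^{(4)}(\zeta_t)}{24}\,t(t+\sqrt3)(t-\sqrt3)^2.
$$

Hence $(g(t)-p(t))\,t(t+\sqrt3)\ge0$ for all $t$. Moreover, $\operatorname E[\xi^{j+1}(\xi+\sqrt3)]=(\sqrt3)^j$ for $j=0,1,2,3$. Therefore

$$
\operatorname E\big[g(\xi)\,\xi(\xi+\sqrt3)\big]\ge\operatorname E\big[p(\xi)\,\xi(\xi+\sqrt3)\big]=p(\sqrt3)=g(\sqrt3).
$$

For exponential $g$, (A.1) is the inequality $e^{x-x^2/6}\le1+x+x^2/3$ of Delyon (2009).

**Step 2: Exchanging a random shift for variance.** Let $X\in\mathbb R^k$ take finitely many values, with mean zero and covariance matrix $V$. Let $A$ be a fixed matrix such that $A\succeq XX^\top/3$ almost surely. We show that

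$$
\operatorname Ef\big(X+G_{A-XX^\top/3}\big)\le\operatorname Ef\big(G_{A+2V/3}\big), \tag{A.2}
$$

where the vector $G_{A-XX^\top/3}$ is normal conditionally on $X$.

For a value $x$ of $X$, apply (A.1) to $g(t)=\operatorname Ef(tx/\sqrt3+G_{A-xx^\top/3})$. With $\xi$ independent, $\xi x/\sqrt3+G_{A-xx^\top/3}$ is $\mathcal N(0,A)$. So

$$
\operatorname Ef\big(x+G_{A-xx^\top/3}\big)\le\operatorname E\big[(f+\partial_xf+\tfrac13\partial_x^2f)(G_A)\big].
$$

Put $\mathcal L\equiv\sum_{i,j}V_{ij}\partial_i\partial_j$ and $h(t)\equiv\operatorname Ef(G_{A+tV})$ for $t\ge0$. Then

$$
h'(t)=\tfrac12\operatorname E\mathcal Lf(G_{A+tV}),\qquad h''(t)=\tfrac14\operatorname E\mathcal L^2f(G_{A+tV}).
$$

Averaging over $x$ bounds the left side of (A.2) by $h(0)+\frac23h'(0)$.

For $Y\sim\mathcal N(0,V)$, the formula for Gaussian fourth moments gives $3\mathcal L^2f=\operatorname E\,\partial_Y^4f\ge0$. Thus $h$ is convex, and $h(0)+\frac23h'(0)\le h(2/3)$. This proves (A.2). Convexity in the variance plays a similar role in Eaton (1970) and Baernstein and Culverhouse (2002).

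**Step 3: Removing the top rank.** Consider one stratum of size $m$, and put $Q\equiv\sum_ib_ib_i^\top$. We use induction on $m$. The case $m=1$ is trivial, because $T=0$.

Let $m\ge2$ and $I\equiv\pi^{-1}(m)$. The vectors $b_j^\circ\equiv b_j+b_I/(m-1)$, $j\ne I$, sum to zero, and

$$
T=X+T^\circ,\qquad X\equiv\frac m2b_I,\qquad T^\circ\equiv\sum_{j\ne I}b_j^\circ\,\pi(j).
$$

Given $I$, the statistic $T^\circ$ has the form (2.1) with one stratum of size $m-1$. Its conditional covariance matrix is

$$
\frac{m(m-1)}{12}\Big(Q-\frac m{m-1}b_Ib_I^\top\Big)=A-\frac{XX^\top}3,\qquad A\equiv\frac{m(m-1)}{12}Q.
$$

Also, $X$ has mean zero and covariance matrix $V=mQ/4$, so that $A+2V/3=m(m+1)Q/12=\Sigma$. The induction hypothesis, applied conditionally on $I$, and (A.2) give

$$
\operatorname Ef(T)\le\operatorname Ef\big(X+G_{A-XX^\top/3}\big)\le\operatorname Ef(G_\Sigma).
$$

For several strata, replace the independent stratum sums by independent normal vectors one at a time, conditioning on the others. ∎

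## Appendix B: Proof of Corollary 2.3

We use two facts from Pinelis (1994; Theorem 4.1 and Propositions 4.7 and 4.9 of the arXiv version). First, for $a,t\ge0$, the function $y\mapsto(\sqrt{y^2+a}-t)_+^3$ has a convex second derivative. Second, for all $k$ and $r>0$,

$$
\min\Big\{1,\ \frac k{r^2},\ \inf_{0<t<r}\frac{\operatorname E(\chi_k-t)_+^3}{(r-t)^3}\Big\}<\frac{2e^3}9P(\chi_k\ge r). \tag{B.1}
$$

Replacing $b_{si}$ by $\Sigma^{-1/2}b_{si}$, assume that $\Sigma=I_k$, so that $B=\|T\|^2$. By the first fact, $(\|x\|-t)_+^3$ belongs to $\mathcal F_k$. Theorem 2.1 then gives $\operatorname E(\|T\|-t)_+^3\le\operatorname E(\chi_k-t)_+^3$. Since also $\operatorname E\|T\|^2=k$, Markov's inequality bounds $P(\|T\|\ge r)$ by the left side of (B.1). ∎

## Appendix C: Proof of Theorem 2.4

As in Pinelis (2012), we combine exponential tilting with a Berry–Esseen bound. The approximation error is offset by a gain in the moment generating function, which is derived in Step 1. Step 2 extracts independent signs from the permutation. Steps 3 and 4 treat designs that are far from and close to normal.

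Throughout, $c$ and $C$ are positive constants that depend only on $k$ and may change from line to line. The function $\omega(z)\equiv\min(z,\sqrt z)$ is increasing and subadditive on $[0,\infty)$.

**Step 1: An improved exponential bound.** For scalar $T$ with variance $\sigma^2$, we claim that

$$
\operatorname Ee^T\le\exp\{\sigma^2/2-c\,\omega(\gamma)\},\qquad\gamma\equiv\sum_{s,i}(n_sb_{si})^4. \tag{C.1}
$$

By independence and subadditivity, it suffices to treat one stratum, of size $m\ge2$.

Euler's product gives $\sinh(\sqrt z/2)/(\sqrt z/2)=\prod_j(1+\lambda_jz)$, with $\lambda_j>0$ and $\sum_j\lambda_j=1/24$. Define

$$
\ell(z)\equiv\sum_j\{\lambda_jz-\log(1+\lambda_jz)\}.
$$

This function is convex and positive on $(0,\infty)$. It is asymptotic to $z^2/2880$ at zero and to $z/24$ at infinity. Hence, for an absolute constant $K$,

$$
\ell(z)\ge c\,\omega(z^2),\qquad \frac{24\,\ell(z)}z\ge\min\Big\{\frac23,\frac zK\Big\}. \tag{C.2}
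$$

*Case $\sigma^2\ge K$.* Realize $\pi$ as the ranks of independent uniform variables $U_i$ on $[0,1]$. Then $T=\operatorname E[(m+1)\sum_ib_i(U_i-\frac12)\mid\pi]$. Let $z_i\equiv(m+1)^2b_i^2$, with average $\bar z$. Jensen's inequality gives

$$
\log\operatorname Ee^T\le\frac{m\bar z}{24}-\sum_i\ell(z_i)=\frac{\sigma^2}2+\frac{m\bar z}{24(m+1)}-\sum_i\ell(z_i).
$$

Since $m\bar z\ge12\sigma^2\ge12K$, both $2/3$ and $\bar z/K$ are at least $2/(m+1)$. By convexity and (C.2),

$$
\sum_i\ell(z_i)\ge m\,\ell(\bar z)\ge\frac{2m\bar z}{24(m+1)}.
$$

Therefore $\log\operatorname Ee^T\le\sigma^2/2-\frac12\sum_i\ell(z_i)\le\sigma^2/2-c\,\omega(\gamma)$.

*Case $\sigma^2<K$.* With $p_j\equiv\sum_ib_i^j$, we have

$$
3\sigma^4-\operatorname ET^4=\frac{m(m+1)}{120}\big\{m(m+1)p_4+(2m+3)p_2^2\big\}\ge\frac\gamma{120}. \tag{C.3}
$$

To verify the identity, note that its left side is a symmetric quartic form in $b$. Because $p_1=0$, it is a linear combination of $p_4$ and $p_2^2$. Let $b$ be the centered indicator of $j$ units, and put $v=j(m-j)$. Then $p_2=v/m$ and $p_4=v(m^2-3v)/m^3$. The left side equals $v(m+1)(m^2+m-v)/120$ (Mann and Whitney, 1947), in agreement with (C.3). For $m\ge4$, the cases $j=1,2$ determine both coefficients. For $m\le3$, we have $p_4=p_2^2/2$, and $j=1$ suffices.

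Reversing the ranks shows that $T$ is symmetric. Theorem 2.1, applied to $\cosh x-x^4/24$, now gives

$$
\operatorname Ee^T\le e^{\sigma^2/2}-\frac{\gamma}{2880}\le\exp\Big\{\frac{\sigma^2}2-\frac{e^{-K/2}\gamma}{2880}\Big\}.
$$

This completes the proof of (C.1).

We return to dimension $k$ and assume that $\Sigma=I_k$. Put $r\equiv\sqrt x$. By Corollary 2.3, we may assume that $r$ exceeds a large constant depending only on $k$. Write the density of $\chi_k$ as $d_k\rho^{k-1}e^{-\rho^2/2}$. Then

$$
q(r)\equiv P(\chi_k\ge r)=d_kr^{k-2}e^{-r^2/2}\{1+O(r^{-2})\}.
$$

Let $\theta$ be uniform on the unit sphere, and define

$$
\kappa\equiv\sum_{s,i}\|n_sb_{si}\|^4,\qquad\Gamma\equiv r^4\kappa,\qquad\Gamma_\theta\equiv r^4\sum_{s,i}(n_s\theta^\top b_{si})^4.
$$

By (C.1), for each fixed $\theta$,

$$
\operatorname Ee^{r\theta^\top T}\le\exp\{r^2/2-c\,\omega(\Gamma_\theta)\}. \tag{C.4}
$$

The ratio $\Gamma_\theta/\Gamma$ is a convex combination of variables distributed as $\theta_1^4$. By Jensen's inequality, $\operatorname E_\theta(\Gamma_\theta/\Gamma)^{-1/8}\le\operatorname E_\theta|\theta_1|^{-1/2}\le C$. Hence

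$$
P_\theta(\Gamma_\theta\le\eta\Gamma)\le C\eta^{1/8}\quad\text{for all }\eta>0. \tag{C.5}
$$

**Step 2: Pairing opposite ranks.** For $e=(s,j)$ with $1\le j\le n_s/2$, let

$$
w_e\equiv\frac{n_s+1-2j}2\Big(b_{s,\pi_s^{-1}(n_s+1-j)}-b_{s,\pi_s^{-1}(j)}\Big).
$$

Then $T=\sum_ew_e$. Exchanging the ranks $j$ and $n_s+1-j$ changes the sign of $w_e$ and leaves the other terms fixed. So $T$ has the same law as $\tilde T\equiv\sum_e\varepsilon_ew_e$, where the $\varepsilon_e$ are independent uniform signs, independent of $\pi$. In particular, $W\equiv\sum_ew_ew_e^\top$ has mean $I_k$.

The norm $\|w_e\|$ is at most the average of $n_s\|b_{si}\|$ over the two units involved. Also, $\sum_{s,i}n_s^2\|b_{si}\|^2\le12k$. Thus, for every $\pi$,

$$
\sum_e\|w_e\|^2\le6k,\qquad\sum_e\|w_e\|^4\le\frac\kappa2,\qquad\sum_e\|w_e\|^3\le\sqrt{3k\kappa}. \tag{C.6}
$$

To bound $W$ from below, we use an inequality of the type proved by Carlen, Lieb and Loss (2006) and Barthe et al. (2011). If $f_e(\pi)>0$ depends only on the ordered pair of units holding the two ranks of $e$, then

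$$
\operatorname E\prod_ef_e\le\prod_e(\operatorname Ef_e^2)^{1/2}. \tag{C.7}
$$

We include their argument. Summing over all within-stratum transpositions $\tau$, put

$$
\mathcal Ag(\pi)\equiv\sum_\tau\{g(\tau\pi)-g(\pi)\}=\sum_\tau\{g(\pi\tau)-g(\pi)\}.
$$

The second expression shows that $g_e\equiv\exp(t\mathcal A)f_e^2$ again depends only on the units holding the ranks of $e$. Let $\Pi_t\equiv\prod_eg_e^{1/2}$. For each $\tau$, at most two of the ratios $g_e(\tau\pi)/g_e(\pi)$ differ from one. The arithmetic–geometric mean inequality therefore gives

$$
\frac d{dt}\operatorname E\Pi_t=\sum_\tau\operatorname E\Big[\frac{\Pi_t(\pi)}2\sum_e\Big(\frac{g_e(\tau\pi)}{g_e(\pi)}-1\Big)\Big]\ge\sum_\tau\operatorname E[\Pi_t(\tau\pi)-\Pi_t(\pi)]=0.
$$

Since $g_e\to\operatorname Ef_e^2$ as $t\to\infty$, (C.7) follows.

For a unit vector $u$ and $\lambda>0$, take $f_e=\exp\{-\lambda(u^\top w_e)^2\}$. Using (C.6) and the bound $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we obtain

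$$
\operatorname E\exp(-\lambda u^\top Wu)\le\exp(-\lambda+\lambda^2\kappa/2).
$$

Hence $P(u^\top Wu\le1-2r\sqrt\kappa)\le e^{-2r^2}$. Apply this on an $r^{-2}$-net of the sphere with at most $(3r^2)^k$ points. Since $\operatorname{tr}W\le6k$, the event

$$
\mathcal G\equiv\big\{W\succeq(1-2r\sqrt\kappa-12kr^{-2})I_k\big\}
$$

satisfies

$$
P(\mathcal G^c)\le(3r^2)^ke^{-2r^2}\le Cr^{-2}q(r). \tag{C.8}
$$

**Step 3: The case $\Gamma>r$.** If $\|y\|\ge r$, then $P_\theta(\theta^\top y\ge r-1/r)\ge P_\theta(\theta_1\ge1-r^{-2})\ge cr^{1-k}$. Hence

$$
P(\|T\|\ge r)\le Cr^{k-1}\operatorname E_\theta P(\theta^\top T\ge r-1/r).
$$

For fixed $\theta$, we bound the last probability in two ways: by Corollary 2.3 in dimension one, and by Markov's inequality with (C.4). This gives

$$
P(\theta^\top T\ge r-1/r)\le Cr^{-1}e^{-r^2/2}\min\big\{1,\ re^{-c\,\omega(\Gamma_\theta)}\big\}.
$$

By (C.5), $P_\theta(\Gamma_\theta\le\sqrt r)\le Cr^{-1/16}$. So for large $r$,

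$$
P(\|T\|\ge r)\le C\big(r^{-1/16}+re^{-cr^{1/4}}\big)q(r)\le q(r).
$$

**Step 4: The case $\Gamma\le r$.** Put $\delta\equiv\sqrt\Gamma/r+r^{-2}$, so that $\delta\le2r^{-1/2}$. The standard expansion of the modified Bessel function gives, for $z\ge1$,

$$
J(z)\equiv\operatorname E_\theta e^{z\theta_1}=d_k^{-1}\phi(0)\,z^{-(k-1)/2}e^z\{1+O(1/z)\}. \tag{C.9}
$$

Define $g(y)\equiv1(\|y\|\ge r)/J(r\|y\|)$, so that

$$
1(\|y\|\ge r)=\operatorname E_\theta\big[e^{r\theta^\top y}g(y)\big]. \tag{C.10}
$$

Fix $\theta$ and $\pi\in\mathcal G$. Let $\operatorname E^*$ denote expectation over the signs under the density proportional to $e^{r\theta^\top\tilde T}$. We will show that

$$
\operatorname E^*g(\tilde T)\le(1+C\delta)\,e^{-r^2/2}q(r). \tag{C.11}
$$

*Substep 1: Normal approximation.* Under the tilted law, the signs are independent, with variances $1-\tanh^2(r\theta^\top w_e)\ge1-r^2\|w_e\|^2$. By (C.6), the tilted covariance matrix $V$ of $\tilde T$ satisfies

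$$
V\succeq W-\tfrac12r^2\kappa I_k\succeq(1-C\delta)I_k\succeq\tfrac12I_k.
$$

Let $Y$ be normal with the tilted mean and covariance matrix of $\tilde T$. For independent centered vectors $X_e$ whose sum has covariance matrix $V$, Bentkus (2005) bounds the error of the normal approximation on convex sets by $C\sum_e\operatorname E\|V^{-1/2}X_e\|^3$. By (C.6), this error is at most $C\sqrt\kappa$ here.

Since $J$ increases to infinity, $J(r^2)g$ is an average of indicators of shells $\{r\le\|y\|\le\rho\}$. Each shell is a difference of two balls. Using (C.9) and $r\sqrt\kappa\le\delta$, we get

$$
\operatorname E^*g(\tilde T)\le\operatorname Eg(Y)+\frac{C\sqrt\kappa}{J(r^2)}\le\operatorname Eg(Y)+C\delta\,e^{-r^2/2}q(r). \tag{C.12}
$$

*Substep 2: The normal term.* For a vector $a$ of norm $\nu$, the density of $\|a+G_{I_k}\|$ at $\rho\ge r$ is

$$
d_k\rho^{k-1}e^{-(\rho^2+\nu^2)/2}J(\rho\nu).
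$$

If $\nu<\rho/2$, this is at most $d_k\rho^{k-1}e^{-\rho^2/8}\le C\rho^{-2}$, because $J(z)\le e^z$. If $\nu\ge\rho/2$, then by (C.9) it equals

$$
\phi(\rho-\nu)(\rho/\nu)^{(k-1)/2}\{1+O(\rho^{-2})\}.
$$

In this case $\log(\rho/\nu)\le2|\rho-\nu|/\rho$, and $-t^2/2+(k-1)t/\rho\le(k-1)^2/(2\rho^2)$ for all $t$. So in both cases the density is at most $\phi(0)(1+C\rho^{-2})$.

Since $V\succeq(1-C\delta)I_k$, we can write $Y$ as the sum of $(1-C\delta)^{1/2}G_{I_k}$ and an independent vector. Conditioning on the latter shows that the density of $\|Y\|$ on $[r,\infty)$ is at most $\phi(0)(1+C\delta)$. By (C.9),

$$
\operatorname Eg(Y)\le(1+C\delta)\,\phi(0)\int_r^\infty\frac{d\rho}{J(r\rho)}\le(1+C\delta)\,d_kr^{k-2}e^{-r^2}.
$$

Together with (C.12), this proves (C.11).

*Substep 3: Completing the proof.* By (C.10), (C.11) and (C.4),

$$
P(\|\tilde T\|\ge r,\ \mathcal G)\le(1+C\delta)\,e^{-r^2/2}q(r)\operatorname E_\theta\operatorname Ee^{r\theta^\top\tilde T}\le(1+C\delta)\,q(r)\operatorname E_\theta e^{-c\,\omega(\Gamma_\theta)}.
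$$

By (C.5), $\Gamma_\theta\ge c\Gamma$ with probability at least $1/2$. The last expectation is therefore at most $1-c\min(\Gamma,1)$. Adding (C.8) gives

$$
\frac{P(\|T\|\ge r)}{q(r)}\le1+\frac C{r^2}+\Big\{\frac{C\sqrt\Gamma}r-c\min(\Gamma,1)\Big\}.
$$

If $\Gamma\le1$, the term in braces is at most $C^2/(4cr^2)$. If $1<\Gamma\le r$, it is at most $Cr^{-1/2}-c$, which is negative for large $r$. ∎

## Appendix D: Proofs of the propositions

**Proposition 2.6.** Take $b_{si}=1(i=1)-1/m$. Then $T$ is a sum of $S$ independent uniform draws from the scores. Let $M(t)\equiv m^{-1}\sum_je^{tc_j}$. We may assume that $C\ge1$. Integrating the assumed tail bound gives

$$
M(t)^S\le2\operatorname E\cosh(tT)\le2Ce^{Svt^2/2}.
$$

Letting $S\to\infty$ yields $M(t)\le e^{vt^2/2}$ for all real $t$. Comparing Taylor expansions at zero gives both conclusions. ∎

**Proposition 3.1.** Let $T=N^{-1/2}\sum_{s\le N}\varepsilon_s$, whose support has spacing $h=2/\sqrt N$. Let $r$ be a support point nearest to $(6\sqrt N)^{1/3}$. Then $rh/2\sim6r^{-2}$ and $r^4/(12N)\sim3r^{-2}$. By Stirling's formula, uniformly over support points $y\in[r,r+1]$,

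$$
P(T=y)=h\phi(y)\exp\Big\{-\frac{y^4}{12N}+O(r^{-4})\Big\}=h\phi(y)\Big\{1-\frac{3+o(1)}{r^2}\Big\}.
$$

Since $\phi$ is convex on $[1,\infty)$ and $\phi(r)\ge r\bar\Phi(r)$, the trapezoidal rule gives

$$
h\sum_{j\ge0}\phi(r+jh)\ge\bar\Phi(r)+\frac h2\phi(r)\ge\Big\{1+\frac{6+o(1)}{r^2}\Big\}\bar\Phi(r).
$$

The terms with $jh>1$ contribute at most $\bar\Phi(r+1-h)=o(r^{-2}\bar\Phi(r))$. Hence $P(T\ge r)\ge\{1+(3+o(1))r^{-2}\}\bar\Phi(r)$. The result follows by symmetry, with $x_N=r^2$. ∎

**Proposition 4.1.** Suppose that the instrument scores in stratum $s$ are a rearranged progression with common difference $d$. The centered contribution of that stratum is then $\sum_id(q_{si}-\bar q_s)\pi_s^\circ(i)$, where $\bar q_s$ is the mean response score and $\pi_s^\circ$ is a uniform permutation. If instead the response scores form the progression, use $\pi_s^{-1}$ and exchange the roles of the two sets of scores. Thus $T_{IR}-\mu$ has the form (2.1), and in particular is symmetric. Apply Corollary 2.3 and Theorem 2.4. ∎

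**Proposition 4.2.** Under $H_0$, the within-stratum rank vectors are independent uniform permutations. With $b_{si}=\tilde Z_{si}/(n_s+1)$, we have $T=nA_n$ and $\Sigma=n\Omega_n^*$, so $B=B_n^*$. Apply Corollary 2.3 and Theorem 2.4 at $x=x_\alpha$. ∎
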